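# The hardest sparse vector for $\ell_q$-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether $\ell_1$-minimization recovers a sparse solution of an under-determined linear system depends only on the support and signs of that solution. For $\ell_q$-minimization with $0<q<1$ the magnitudes matter too, and the weak threshold is a worst case over them. We ask which magnitudes are the worst. For Gaussian systems we prove that equal magnitudes are, for every $q\in(0,1)$ and all system proportions. If the vector with $k$ unit entries is recovered from $m$ equations in $n$ unknowns, then every fixed $k$-sparse vector is recovered from $m+o(n)$ equations. We then determine the weak threshold near $q=1$, up to an error $o(1-q)$. The saving over $\ell_1$ is asymptotic to an explicit multiple of $(1-q)\log\log\frac1{1-q}$, so the threshold leaves its $\ell_1$ value with infinite slope.

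**Index Terms: under-determined linear systems; $\ell_q$-minimization; weak threshold; least favorable signals.**

## 1 Introduction

We consider a system $Ax=y$, where $A$ is an $m\times n$ matrix with i.i.d. standard normal entries and $y=A\tilde x$. The vector $\tilde x$ is deterministic and $k$-sparse, meaning that it has at most $k$ nonzero entries. The regime of interest is the linear one, $m/n\to\alpha$ and $k/n\to\beta$. An event has *overwhelming probability* if its complement is exponentially unlikely in $n$.

The standard way to find $\tilde x$ is to minimize $\|x\|_1$ over the solutions of the system [17]. The performance of this method is known exactly [3, 4, 5]. With $h$ standard normal, it succeeds when $\alpha$ is above, and fails when $\alpha$ is below,
$$
\alpha_1(\beta)=\min_{\tau\ge0}\Big\{\beta(1+\tau^2)+(1-\beta)E(|h|-\tau)_+^2\Big\}. \tag{1}
$$
The magnitudes of the nonzero entries play no role in (1). This paper is about the role they acquire when $\ell_1$ is replaced by $\ell_q$.

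## 2 $\ell_q$-minimization

Fix $0<q<1$. We say that $\tilde x$ is *recovered* if it is the unique global solution of
$$
\min\ \sum_i|x_i|^q\qquad\text{subject to}\qquad Ax=A\tilde x. \tag{2}
$$
The *weak threshold* bounds the region of $(\alpha,\beta)$ in which every fixed $k$-sparse vector is recovered with overwhelming probability. Stojnic bounded this threshold in [2] and lifted the bound in [1]. The resulting condition, [1, Theorem 6], contains a maximization over the entries of $\tilde x$, yet its on-support term involves only one amplitude. This suggests a question that is not taken up there: *is the hardest vector for (2) really one with a single amplitude?*

There is related evidence for other methods. Equal magnitudes were observed to be the hardest for sparse Bayesian learning [7] and for iterative thresholding [8]. For message passing, the minimax analyses in [9, 10] reduce to a single amplitude because a scalar risk is linear in the amplitude distribution. The passage from message passing to global minimizers in [10] uses the nonrigorous replica method. The weak threshold of [6] is a different quantity, since the amplitudes there may depend on $A$.

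Linearity does not answer our question. The auxiliary parameters in bounds such as those of [1] are optimized separately for each amplitude distribution, and a minimum of linear functionals can peak at a mixture. In addition, comparing two bounds does not compare the true thresholds.

We prove that the answer is yes, without using a formula for the threshold. The idea is that, whenever two separated amplitudes are both present, moving one of them toward the other makes recovery harder. The effect of such a move is described through the cavity method and Panchenko's ultrametricity theorem [11, 12]. We enforce the hypotheses of that theorem at a maximizer by a device of Mourrat [13]. The sign of the effect comes from the variation-diminishing property of the Gaussian kernel [14].

Section 3 carries this out and ends with Theorem 1. Section 4 treats the special case $q\to1$, where we obtain matching upper and lower bounds (Theorem 2). Section 5 contains concluding remarks.

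## 3 Worst-case amplitudes for the weak threshold

### 3.1 Preliminaries

Write $|w|$ for the Euclidean norm and $\|w\|=|w|/\sqrt n$. By symmetry we may assume that signals are nonnegative and supported in $S=\{1,\dots,k\}$. Let $\mathbf 1_k$ be the indicator vector of $S$, and set
$$
g(a,u)=|a+u|^q-|a|^q,\qquad G(x,w)=\frac1n\sum_i g(x_i,w_i).
$$
A vector $x$ fails to be recovered exactly when $G(x,w)\le0$ for some nonzero $w\in\ker A$. Recovery is unaffected by scaling $x$ and is preserved when equations are added. Subadditivity of $|\cdot|^q$ and Jensen's inequality give
$$
|G(x,w)-G(x',w')|\le 2\|x-x'\|^q+\|w-w'\|^q. \tag{3}
$$

Fix $\epsilon\in(0,1)$, put $d=\lceil\epsilon n\rceil$, and assume for now that
$$
k+d\le m\le n-2d. \tag{4}
$$
The singular values of an $N_1\times N_2$ Gaussian matrix, $N_1\ge N_2$, are within $\sqrt{N_2}+t$ of $\sqrt{N_1}$ with probability at least $1-2e^{-t^2/2}$ [15]. Hence, with overwhelming probability, $\|A\|_{op}\le3\sqrt n$, and the least singular values of $A$ and of its submatrix $A_S$ are at least $\epsilon\sqrt n/4$.

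We first show that dropping a few equations turns any failure into a failure with a margin.

**Lemma 1.** *Let $A'$ be $A$ with $2d$ further Gaussian rows. There are $c_0,C_0>0$, depending only on $q$ and $\epsilon$, such that the following holds with overwhelming probability for each fixed $x$. If $x$ is not recovered with $A'$, then there are $r>0$ and $w\in\ker A$ with*
$$
\|w\|\le C_0,\qquad G(rx,w)\le-c_0 .
$$

*Proof.* For $|U|<m+d$, let $E_U$ be the span of $x$ and the coordinate vectors $e_i$, $i\in U$. For $t<1$, its unit sphere has a $t$-net of size at most $(3/t)^{m+d}$. A fixed unit vector $y$ satisfies $|A'y|\le4t\sqrt n$ with probability at most $(7t/\sqrt\epsilon)^{m+2d}$. The sum of these probabilities over all $U$ and all net points is at most $(42/\sqrt\epsilon)^nt^d$. Thus, for a small $t=t(\epsilon)$, with overwhelming probability $\|A'\|_{op}\le3\sqrt n$ and
$$
|A'y|\ge t\sqrt n\,|y|\qquad\text{for all such }U\text{ and all }y\in E_U. \tag{5}
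$$

Suppose that $x$ is not recovered. After scaling, there is $w\in\ker A'$ with $\|w\|=1$ and $G(rx,w)\le0$. Put $z=rx+w$ and $U=\{i:|z_i|>t/4\}$. If $|U|<m+d$, then $y=w-z_{U^c}$ lies in $E_U$. It satisfies $\|y\|\ge1-t/4$ and $|A'y|\le3tn/4$, contrary to (5). So $|U|\ge m+d$.

Let $v$ be a vertex of the polytope of vectors supported on $U$ with $Av=0$ and $|v_i|\le|z_i|$. At least $d$ indices of $U$ have $|v_i|=|z_i|$. By concavity,
$$
\tfrac12\big(|z_i+v_i|^q+|z_i-v_i|^q\big)\le|z_i|^q
$$
for every $i$, and at those $d$ indices the left side equals $2^{q-1}|z_i|^q$. For one choice of sign, therefore,
$$
G(rx,w\pm v)\le-\epsilon(1-2^{q-1})(t/4)^q .
$$
Finally, $\|v_{S^c}\|\le\|w\|=1$, and $A_Sv_S=-Av_{S^c}$ gives $\|v_S\|\le12/\epsilon$. ∎

**Remark.** The lemma already shows that amplitudes can matter greatly. Take $x_i=2^i$ on $S$. For any $r$, all but $O(\log n)$ of the numbers $rx_i$ are below $1/n$ or above $n$. It follows that $G(rx,w)\ge-o(1)$ uniformly over $\|w\|\le C_0$. This vector is therefore recovered from $k+o(n)$ equations.

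We now introduce a penalized form of the failure problem. Let $\gamma,K,\eta>0$, let $L$ be a positive multiple of $\eta$, and let $\rho\in[0,C_0]$. Let $\mathcal X$ consist of the vectors with entries in $\{\eta,2\eta,\dots,L\}$ on $S$ and zero elsewhere. For $x\in\mathcal X$ and $z\in[-2L,2L]^n$, put
$$
w=z-x,\qquad v=\frac1nA(w+\rho\sqrt n\,e_n),\qquad H(z)=G(x,w)+\frac\gamma2\|w\|^2+\frac K2|v|^2,
$$
and define $\xi_\rho(x)=\min_zH(z)$. The term $\rho\sqrt n\,e_n$ will stand in for the few very large coordinates that a null vector may have.

For every $t>0$ and all large $n$,
$$
P\big(|\xi_\rho(x)-E\xi_\rho(x)|>t\big)\le e^{-c_1n}, \tag{6}
$$
where $c_1>0$ does not depend on $L$, $\eta$, $x$ or $\rho$. Indeed, on $\{\|A\|_{op}\le3\sqrt n\}$, comparison with $w=0$ shows that a minimizer satisfies $\frac\gamma2\|w\|^2-\|w\|^q\le\frac92KC_0^2$. On that set $\xi_\rho(x)$ is therefore $O(n^{-1/2})$-Lipschitz in $A$. Off that set it is $O(1+\|A\|_{op}^2/n)$. Gaussian concentration for a Lipschitz extension gives (6).

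### 3.2 A one-dimensional problem

The following functions will describe the effect of changing one amplitude. Let $b,\Gamma>0$ and $f(z)=b|z|^q$, and put
$$
\phi_a(y)=\log\int_{-2L}^{2L}\exp\Big(y(z-a)-\frac\Gamma2(z-a)^2-f(z)+f(a)\Big)dz .
$$
Given $\zeta_l\in[0,1]$ and $s_l\ge0$ for $0\le l\le r$, define
$$
T_lX(y)=\frac1{\zeta_l}\log Ee^{\zeta_lX(y+s_lh)},\qquad \Phi(a)=(T_0T_1\cdots T_r\phi_a)(0). \tag{7}
$$
For $\zeta_l=0$ we read $T_lX(y)$ as $EX(y+s_lh)$.

**Lemma 2.** *Fix $b,\eta,L,\Gamma_0$. There is $c_2>0$ such that, for every $\Gamma\le\Gamma_0$, every choice of $r,\zeta_l,s_l$, and all $a,a'\in[\eta,L]$ with $a'-a\ge3\eta$,*
$$
\max\{\Phi(a+\eta)-\Phi(a),\ \Phi(a'-\eta)-\Phi(a')\}\ge c_2 .
$$

*Proof.* By the mean value theorem, it suffices to find a uniform positive lower bound for $\max\{\Phi'(a_0),-\Phi'(a_1)\}$ when $a_0,a_1\in[\eta,L]$ and $a_1-a_0\ge\eta$. Let
$$
\psi(y)=\log\int_{-2L}^{2L}e^{yz-\Gamma z^2/2-f(z)}dz,\qquad F=T_0\cdots T_r\psi,\qquad\lambda=\Gamma-\sum_l\zeta_ls_l^2 .
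$$
Then $\phi_a(y)=f(a)-\Gamma a^2/2-ya+\psi(y+\Gamma a)$. Completing the square in each Gaussian integral gives
$$
\Phi(a)=f(a)-\lambda a^2/2+F(\lambda a). \tag{8}
$$
The function $F$ is smooth, even and convex. If $\lambda\le0$, then $\Phi'(a_0)\ge f'(L)$ and we are done. Assume from now on that $\lambda>0$.

We use the following case of variation diminishing. If $u_2>0$ and $u_1/u_2$ is quasi-concave, then so is
$$
y\mapsto\int e^{yz}u_1(z)\,dz\Big/\int e^{yz}u_2(z)\,dz,
$$
provided the integrals converge absolutely. To check this, fix $c$. The function $u=u_1-cu_2$ is nonnegative on an interval and nonpositive outside it. For $y_1<y_2<y_3$ there are $k_1,k_3\ge0$ such that $e^{y_2z}-k_1e^{y_1z}-k_3e^{y_3z}$ has the same sign pattern. Its integral against $u$ is nonnegative. Hence $\int e^{yz}u$ cannot be positive at $y_1$ and $y_3$ and negative at $y_2$.

We compare $f$ with a quadratic $p(z)=Pz-Bz^2/2$ such that
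$$
P>0,\qquad0<B<\lambda,\qquad p'\le f'\ \text{ on }(0,\infty). \tag{9}
$$
Define $\tilde\psi$ and $\tilde F$ like $\psi$ and $F$, with $p$ in place of $f$ and with integration over all of $\mathbb R$. All the integrals converge because $B<\lambda$, and direct computation gives
$$
\tilde F(y)=\frac{(y-P)^2}{2(\lambda-B)}+\text{const}.
$$
By (9), $p-f$ increases on $z<0$ and does not increase on $z>0$. So $e^{p-f}\mathbf 1_{[-2L,2L]}$ is quasi-concave, and therefore so is $\psi-\tilde\psi$. Gaussian convolution is a transform of the above kind, up to positive factors. Applying the same fact to each $T_l$ in turn shows that $F-\tilde F$ is quasi-concave.

Put $\ell(a)=\lambda p'(a)/(\lambda-B)$. By (8),
$$
\lambda(F-\tilde F)'(\lambda a)=\Phi'(a)-f'(a)+\ell(a).
$$
The derivative of a quasi-concave function cannot pass from negative to positive, so
$$
\Phi'(a_0)\ge f'(a_0)-\ell(a_0)\qquad\text{or}\qquad\Phi'(a_1)\le f'(a_1)-\ell(a_1). \tag{10}
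$$

It remains to choose $p$. Let $\ell_1$ be the tangent line to $f'$ at $a_1$, with slope $-N<0$. Since $f'$ is strictly convex on $(0,\infty)$, we have $\ell_1\le f'$ there, and $\Delta=f'(a_0)-\ell_1(a_0)>0$. Take
$$
\theta=\min\Big\{\frac N{\Gamma_0},\frac{\Delta}{2\ell_1(a_0)}\Big\},\qquad p'=\frac{1+\theta}{1+(1+\theta)N/\lambda}\,\ell_1 .
$$
The factor multiplying $\ell_1$ lies in $(0,1]$ because $\lambda\le\Gamma_0$. Thus (9) holds, and $\ell=(1+\theta)\ell_1$. Now (10) gives $\Phi'(a_0)\ge\Delta/2$ or $\Phi'(a_1)\le-\theta f'(a_1)$. By compactness, both margins are bounded below uniformly in $(a_0,a_1)$. ∎

### 3.3 Minimizing $E\xi_\rho$ over the amplitudes

We need one result from the theory of spin glasses, taken from [11, Theorems 2.9 and 2.13–2.17] and [12].

Let $Q=(Q_{ll'})_{l,l'\ge1}$ be a random positive semidefinite array. Suppose that its law is invariant under finite permutations of the indices and that its diagonal is a deterministic constant. Suppose also that it satisfies the Ghirlanda–Guerra identities
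$$
\ell\,E[\varphi Q_{1,\ell+1}^p]=E\varphi\;EQ_{12}^p+\sum_{l=2}^{\ell}E[\varphi Q_{1l}^p] \tag{11}
$$
for all integers $\ell\ge2$, $p\ge1$ and all bounded continuous functions $\varphi$ of the first $\ell\times\ell$ block. Then $Q$ is a limit in law of overlap arrays of finite Ruelle cascades with the same diagonal. If $Y$ is a centered Gaussian field on such a cascade, with covariance proportional to the overlap, and $X$ is Lipschitz, then
$$
E\log\langle e^{X(Y)}\rangle=(T_0\cdots T_rX)(0).
$$
Here $\langle\cdot\rangle$ is the cascade average, and the parameters in (7) do not depend on $X$. For a sum of functions of independent fields, these values add.

**Lemma 3.** *Fix $\gamma,K,\eta,L$ and $t>0$. For all large $n$, uniformly in $k,m,\rho$, there are $x^*\in\mathcal X$ and $a>0$ such that*
$$
\|x^*-a\mathbf 1_k\|\le3\eta,\qquad E\xi_\rho(x^*)\le\min_{x\in\mathcal X}E\xi_\rho(x)+t .
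$$

*Proof.* Let $Z(x)=\int_{[-2L,2L]^n}e^{-bnH(z)}dz$. We bound the integral above by its largest integrand times the volume, and below by restricting it to a cube of side $1/b$ that contains a minimizer. For large $b$ this gives, uniformly,
$$
\Big|E\xi_\rho(x)+\frac1{bn}E\log Z(x)\Big|=O\Big(b^{-q}+\frac{\log b}b\Big).
$$
Fix $b$ so that this is at most $t/2$, and let $x^*$ maximize $E\log Z$ over $\mathcal X$. The second assertion follows.

For the first, it is enough to show that any two values taken at least $n^{7/8}$ times by $x^*$ on $S$ differ by at most $2\eta$. The other values occupy only $o(n)$ coordinates.

Suppose that this fails along a sequence of instances. Passing to a subsequence, we may assume that $m/n\to\alpha$ and that the two offending values are fixed numbers $a,a'$ with $a'-a\ge3\eta$. Choose sets $R_1,R_2$ of size $\lceil n^{7/8}\rceil$ on which $x^*$ equals $a$ and $a'$ respectively, and let $R=R_1\cup R_2$.

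*Step 1: a perturbed maximization.* Let $v_R$ be the vector $v$ computed with the coordinates of $w$ in $R$ set to zero, and let $\sigma=(v_R,1)/\sqrt{1+|v_R|^2}$. With independent standard Gaussian tensors $\Xi_p$, put
$$
\Theta_0=n^{3/4}\sigma_{m+1},\qquad\Theta_p=n^{3/8}2^{-p}\,\Xi_p\cdot\sigma^{\otimes p}\quad(1\le p\le n).
$$
Let $Z_u(x)$ be $Z(x)$ with $\sum_{p=0}^nu_p\Theta_p$ added to the exponent. Put $u^\circ=(0,1,\dots,1)$. Jensen's inequality gives $E\log Z_{u^\circ}\ge E\log Z$ and
$$
E\log Z_u\le E\log Z+n^{3/4}\Big(\tfrac13+|u-u^\circ|+\tfrac14|u-u^\circ|^2\Big). \tag{12}
$$

Consider the vectors $x$ obtained from $x^*$ by raising some entries in $R_1$ by $\eta$ and lowering some entries in $R_2$ by $\eta$. Let $M(x)$ count the changed entries. With $c_2$ from Lemma 2 for $\Gamma_0=b(\gamma+K)$, let the deterministic pair $(x,u)$ maximize
$$
E\log Z_u(x)-\tfrac12c_2M(x)-10n^{3/4}|u-u^\circ|^2 . \tag{13}
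$$
Comparison with $(x,u^\circ)$, using (12), gives $|u-u^\circ|\le1/2$. Comparison with $(x^*,u^\circ)$ gives $M(x)=O(n^{3/4})$. Hence some $i\in R_1$ and some $j\in R_2$ are unchanged.

Let $Z'_u$ be the partition function with $z_i,z_j$ removed and $w_i=w_j=0$. Let $\langle\cdot\rangle$ be its Gibbs average and $v'$ the corresponding vector $v$. This system is independent of the columns $A_i,A_j$. Expanding $|v|^2$ shows that, for every value of $u$,
$$
|\log Z_u(x)-\log Z'_u|=O(1+\|A\|_{op}^2/\sqrt n). \tag{14}
$$

*Step 2: the identities (11).* For $|u'-u^\circ|\le2$ we have $\operatorname{Var}\log Z'_{u'}=O(n)$. To see this, note that given $A$, the function $\log Z'_{u'}$ is $O(n^{3/8})$-Lipschitz in the tensors. Next, $bnH$ has gradient $O(\|A\|_{op})$ in $A$, while $\Theta_0$ and the covariance of the Gaussian perturbation are $O(n^{1/4})$-Lipschitz in $A$. By Gaussian interpolation, the conditional mean given $A$ therefore has gradient $O(\|A\|_{op}+n^{1/4})$. The Gaussian Poincaré inequality gives the variance bound.

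Put $\mu_p=20n^{3/4}(u_p-u_p^\circ)$ and $s=n^{-1/8}$. Maximality in (13), together with (14), gives
$$
E\log Z'_{u\pm se_p}-E\log Z'_u\mp s\mu_p\le10n^{3/4}s^2+O(\sqrt n)=O(\sqrt n).
$$
By Jensen's inequality,
$$
s\langle|\Theta_p-\mu_p|\rangle\le\log2+\sum_\pm\big(\log Z'_{u\pm se_p}-\log Z'_u\mp s\mu_p\big)_+ .
$$
Taking expectations and using the variance bound, we obtain
$$
E\langle|\Theta_p-\mu_p|\rangle=O(n^{5/8})=o(n^{3/4}). \tag{15}
$$

With overwhelming probability, $|v'|$ is bounded and $|v'-v_R|=O(n^{-1/16})$, uniformly in $z$. So (15) for $p=0$ shows that, along a subsequence, $|v'|^2$ converges in probability under $E\langle\cdot\rangle$ to a constant $Q_*$. Along a further subsequence, the Gram array of independent replicas of $v'$ converges in law to an array $Q$ with diagonal $Q_*$.

For $p\ge1$ and a function $\varphi$ of the overlaps of $\ell$ replicas, Gaussian integration by parts gives
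$$
E\langle\varphi\,\Theta_p(\sigma^1)\rangle=n^{3/4}4^{-p}u_p\,E\Big\langle\varphi\Big(\sum_{l\le\ell}(\sigma^1\cdot\sigma^l)^p-\ell(\sigma^1\cdot\sigma^{\ell+1})^p\Big)\Big\rangle .
$$
By (15), the left side is $E\langle\varphi\rangle E\langle\Theta_p\rangle+o(n^{3/4})$. We evaluate $E\langle\Theta_p\rangle$ by the same formula and use $u_p\ge1/2$. This yields (11) for the limit of the array $(\sigma^l\cdot\sigma^{l'})$. That limit is $(1+Q_{ll'})/(1+Q_*)$, so (11) also holds for $Q$.

*Step 3: restoring the two coordinates.* Let $\Psi_n(a_1,a_2)$ be $E\log(Z_u/Z'_u)$ when $x_i,x_j$ are set to $a_1,a_2$. Maximality in (13) gives
$$
\max\{\Psi_n(a+\eta,a'),\ \Psi_n(a,a'-\eta)\}\le\Psi_n(a,a')+c_2/2. \tag{16}
$$
On the other hand,
$$
n|v|^2=n|v'|^2+2w_i\,A_i\cdot v'+2w_j\,A_j\cdot v'+\frac1n|w_iA_i+w_jA_j|^2 .
$$
The last term is $\alpha(w_i^2+w_j^2)$ up to an error whose supremum tends to zero in mean. With $\Gamma=b(\gamma+K\alpha)$, it follows that
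$$
\Psi_n(a_1,a_2)=E\log\big\langle e^{\phi_{a_1}(Y)+\phi_{a_2}(Y')}\big\rangle+o(1). \tag{17}
$$
Here $Y=-bKA_i\cdot v'$ and $Y'=-bKA_j\cdot v'$. Given the reduced system, they are independent Gaussian fields whose covariance is $b^2K^2$ times the overlap.

By (14), we may discard the event that the remaining columns have operator norm above $3\sqrt n$. The overlaps are then bounded, and the functional in (17) is continuous in the law of the overlap array. Indeed, each $\phi_a$ is Lipschitz, so the exponent can be truncated with uniformly small error. The logarithm can then be approximated by a polynomial, and each resulting moment is the mean of a bounded continuous function of finitely many overlaps.

By the cascade approximation stated above, the limits of the three quantities in (16) are therefore approximated arbitrarily well by $\Phi(a_1)+\Phi(a_2)$, with one common $\Phi$ of the form (7). Then (16) contradicts Lemma 2. ∎

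### 3.4 Returning to the linear system

Put $t=c_0/30$, and choose the remaining constants in the following order.

1. Choose $\gamma$ and $K$ so that $\gamma C_0^2/2\le c_0/8$ and $(4s/\epsilon)^q\le Ks^2/2+c_0/24$ for all $s\ge0$. This fixes $c_1$ in (6).
2. Choose $\nu>0$ so that $9K\nu^2/2\le c_0/8$.
3. For $D>0$, let $\mathcal N$ consist of the pairs $(U,y)$ such that $n\in U$, $|U|\le1+C_0^2n/D^2$, and $y$ belongs to a fixed minimal $\nu$-net of $\{y:\operatorname{supp}y\subset U,\ \|y\|\le C_0\}$ in the norm $\|\cdot\|$. Choose $D$ so large that $|\mathcal N|\le e^{c_1n/2}$ for large $n$ and $D^{q-2}C_0^2\le c_0/8$.
4. Choose $\eta$ and $L\ge2D$ so that $2(3\eta)^q\le c_0/24$ and $2D(L/2)^{q-1}\le c_0/8$.

There are now two cases.

*Case 1: $E\xi_\rho(x)\le-c_0/4$ for some $x\in\mathcal X$ and $\rho\in[0,C_0]$.* Take $x^*$ and $a$ from Lemma 3. By (6), with overwhelming probability $\xi_\rho(x^*)\le-c_0/4+2t<-c_0/6$. Let $w$ and $v$ correspond to a minimizer, and let $w'$ be the projection of $w+\rho\sqrt n\,e_n$ onto $\ker A$. The projection moves this vector by at most $4|v|/\epsilon$ in the norm $\|\cdot\|$. Hence
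$$
\begin{aligned}
G(a\mathbf 1_k,w')&\le G(x^*,w)+2(3\eta)^q+\frac{(C_0\sqrt n)^q}n+\Big(\frac{4|v|}\epsilon\Big)^q\\
&\le\xi_\rho(x^*)+\frac{c_0}{12}+o(1)<0 .
\end{aligned}
$$
So, with overwhelming probability, $\mathbf 1_k$ is not recovered from $m$ equations.

*Case 2: $E\xi_\rho(x)>-c_0/4$ for all such $x$ and $\rho$.* Fix any nonnegative $x$ supported in $S$. Suppose that it is not recovered from $m+2d$ equations, and take $r$ and $w$ from Lemma 1.

Put $U=\{i:|w_i|>D\}\cup\{n\}$, and choose $(U,y)\in\mathcal N$ with $\|y-w_U\|\le\nu$. Let $\hat x\in\mathcal X$ be obtained by rounding each $rx_i$, $i\in S$, to the nearest point of the grid.

Removing the coordinates in $U$ raises $G$ by at most $D^{q-2}C_0^2+o(1)$. Rounding changes each remaining term by at most $2\eta^q$ if $rx_i\le L$, and by at most $2D(L/2)^{q-1}$ otherwise. Also $|A(w_{U^c}+y)|=|A(y-w_U)|\le3\nu n$. Altogether,
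$$
G(\hat x,w_{U^c})+\frac\gamma2\|w_{U^c}\|^2+\frac K{2n^2}|A(w_{U^c}+y)|^2\le-\frac{c_0}2+o(1). \tag{18}
$$

Now regard $(U,y,\hat x)$ as fixed. Form $\tilde A$ from $A$ by replacing the columns in $U\setminus\{n\}$ with fresh Gaussian columns, and column $n$ with $Ay/|y|$. If $y=0$, leave column $n$ alone. The matrix $\tilde A$ is standard Gaussian, and
$$
\tilde A(w_{U^c}+|y|e_n)=A(w_{U^c}+y).
$$
Since $\hat x+w_{U^c}\in[-2L,2L]^n$, inequality (18) forces $\xi_{\|y\|}(\hat x)\le-c_0/2+o(1)$ for the matrix $\tilde A$. By (6), this has probability at most $e^{-c_1n}$.

As $r$ varies, $\hat x$ takes only $O(n)$ values, because each of its entries is monotone in $r$. A union bound over these values and over $\mathcal N$ shows that $x$ is recovered from $m+2d$ equations with overwhelming probability.

The two cases give our main result.

**Theorem 1** (Weak threshold: equal magnitudes are the hardest). *Let $0<q<1$ and $\epsilon>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $1\le k,m\le n$. If (2) recovers $\mathbf 1_k$ from $m$ Gaussian equations with probability at least $e^{-cn}$, then it recovers every fixed $k$-sparse vector from any $m'\ge m+\epsilon n$ Gaussian equations with probability at least $1-e^{-cn}$.*

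*Proof.* We may assume $\epsilon<1$. The hypothesis forces $m\ge k$, since otherwise $A_S$ has a null vector and concavity rules out recovery. Apply the preceding discussion with $\epsilon/4$ in place of $\epsilon$ and $m+d$ in place of $m$. If $m+3d>n$, then $m'\ge n$ and the conclusion is trivial. Otherwise (4) holds. For small $c$ the hypothesis excludes Case 1, and Case 2 gives the conclusion. ∎

For $k=\lfloor\beta n\rfloor$, let $m_n$ be the least $m$ for which $\mathbf 1_k$ is recovered with probability at least $1/2$. Put
$$
\alpha_q^-(\beta)=\liminf_n m_n/n,\qquad\alpha_q^+(\beta)=\limsup_n m_n/n .
$$

**Corollary 1.** *If $\alpha>\alpha_q^+(\beta)$, every fixed $k$-sparse vector is recovered with overwhelming probability. If $\alpha<\alpha_q^-(\beta)$, then with overwhelming probability $\mathbf 1_k$ is not recovered.*

*Proof.* The first statement is Theorem 1 with $m=m_n$. The second is its contrapositive, applied to $\mathbf 1_k$ itself. ∎

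## 4 Special case: $q\to1$

### 4.1 Preliminaries

Fix $\beta\in(0,1)$ and write $q=1-\delta$. We let $n\to\infty$ first, and $o(\cdot)$ then refers to $\delta\to0$. Let $\tau$ be the minimizer in (1), write $\alpha_1=\alpha_1(\beta)$, and put
$$
W=(|h|-\tau)_+,\qquad J=\frac{E[W\log W]}{EW},\qquad a_\delta=\sqrt{2\log(1/\delta)} .
$$
Optimality of $\tau$ means that $(1-\beta)EW=\beta\tau$.

We use two standard facts. In both, $\mathbf h\in\mathbb R^n$ is standard Gaussian, $c>0$ is fixed, and the conclusion holds with probability tending to one.

- If $\big(E\sup_{w\in T}\mathbf h\cdot w/|w|\big)^2\le(\alpha-c)n$, then $\ker A$ misses $T$ [16]. We call the left side the squared width of $T$.
- If $C$ is a closed convex cone and the projection $\Pi_C$ onto it satisfies $E|\Pi_C\mathbf h|^2\ge(\alpha+c)n$, then $\ker A$ contains a nonzero vector of $C$ [5, Theorem I].

### 4.2 Upper-bounding $\alpha_q^+$

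Here we evaluate the unlifted bound [1, Corollary 3] at a convenient choice of its multipliers. Let $T$ be the set of $w$ with $\|w\|^2=\alpha_1$ and $G(a\mathbf 1_k,w)\le0$ for some $a>0$. Put
$$
\Lambda(a)=E\max_u\{2hu-u^2-2\tau g(a,u)\}.
$$
The maximum is $O(1+h^2)$ and is continuous in $a\in[0,\infty]$, with $g(\infty,u)=0$. The uniform law of large numbers therefore gives
$$
\limsup_n\frac2nE\sup_{w\in T}\mathbf h\cdot w\le\alpha_1+\beta\sup_a\Lambda(a)+(1-\beta)\Lambda(0). \tag{19}
$$

We have $s^q\ge s-\delta s\log s$ for $s\ge0$. At $a=0$ the maximizer is bounded by $2|h|$, and its modulus tends to $W$ as $\delta\to0$. By dominated convergence,
$$
\Lambda(0)\le EW^2+2\tau\delta E[W\log W]+o(\delta). \tag{20}
$$

For $a,s\ge0$ and $y=a+h$, direct maximization gives
$$
\max_u\{2hu-u^2-2s(|a+u|-a)\}=(h-s)^2-(s-y)_+^2+(-s-y)_+^2 .
$$
The last two terms sum to at most $-s^2\mathbf 1_{y\le0}$. The mean is therefore at most $1+s^2P(h>-a)$.

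Using $s\log s\le(s-1)+(s-1)^2$ at $s=|1+u/a|$, we also obtain, for $a\ge1$,
$$
g(a,u)\ge qa^{-\delta}(|a+u|-a)-\delta u^2/a .
$$
After a rescaling of $u$, these two facts yield
$$
\Lambda(a)\le\frac{1+\tau^2q^2a^{-2\delta}P(h>-a)}{1-2\tau\delta/a},\qquad a\ge1. \tag{21}
$$

Fix a small $\kappa>0$ and consider three ranges of $a$.

- For $a\ge(1-\kappa)a_\delta$, the right side of (21) is at most $1+\tau^2-2\tau^2\delta\big(1+\log((1-\kappa)a_\delta)\big)+o(\delta)$.
- For $1\le a\le(1-\kappa)a_\delta$ and small $\delta$, we have $P(h\le-a)\ge\delta^{1-\kappa}$, so the right side is smaller still.
- For $a\le1$, $\Lambda(a)$ converges uniformly to its value at $q=1$, which is at most $1+\tau^2P(h>-1)$.

Letting $\kappa\to0$ gives
$$
\sup_a\Lambda(a)\le1+\tau^2-2\tau^2\delta(1+\log a_\delta)+o(\delta).
$$
We insert this and (20) into (19), divide by $2\sqrt{\alpha_1}$, and square. The first standard fact then gives
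$$
\alpha_q^+\le\alpha_1-2\beta\tau^2\delta(1+\log a_\delta-J)+o(\delta). \tag{22}
$$

### 4.3 Lower-bounding $\alpha_q^-$

Fix $\kappa>0$, and put $a=a_\delta+\tau$, $\omega=qa^{-\delta}$ and $\omega'=\omega+\delta(J-\kappa)$. Define
$$
\ell(w)=-\frac1{k\tau}\sum_{i\le k}w_i,\qquad X(w)=\frac1n\sum_{i\le k}\big(|a\ell(w)+w_i|-a\ell(w)\big),\qquad Y(w)=\frac1n\sum_{i>k}|w_i| .
$$
The set $C=\{w:\omega'X(w)+Y(w)\le0\}$ is a closed convex cone. We show that it meets $\ker A$, and that a vector in the intersection defeats (2).

Let $w^\theta$ have entries $\mathbf h_i-\tau$ on $S$ and $(1-\theta)\operatorname{sign}(\mathbf h_i)(|\mathbf h_i|-\tau)_+$ off $S$. As $n\to\infty$,
$$
\ell(w^\theta)\to1,\qquad Y(w^\theta)\to(1-\theta)\beta\tau,\qquad X(w^\theta)\to-\beta\tau+2\beta E(h-a_\delta)_+ .
$$
Since $E(h-a_\delta)_+=o(\delta)$, we have $w^\theta\in C$ with probability tending to one for a suitable $\theta=1-\omega'+o(\delta)$. Consequently
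$$
\begin{aligned}
\liminf_n\frac{E|\Pi_C\mathbf h|^2}n&\ge\frac{\big(\alpha_1-\theta(1-\beta)(EW^2+\tau EW)\big)^2}{\alpha_1-(2\theta-\theta^2)(1-\beta)EW^2}\\
&=\alpha_1-2\beta\tau^2\theta+O(\theta^2).
\end{aligned}
$$
Take $\alpha=\alpha_1-2\beta\tau^2\theta-\kappa\delta$. By the second standard fact, for small $\delta$ the kernel contains some $w\in C$ with $\|w\|^2=\alpha_1$.

We next identify the distribution of the entries of $w$. Let $V(w)=\frac1n\sum_{i\le k}w_i+Y(w)$. Our vector has $-1\le X(w)\le0$, so
$$
V(w)\le X(w)+Y(w)\le|1-\omega'|=o(1).
$$
The strongly concave function $\frac2n\mathbf h\cdot w-\|w\|^2-2\tau V(w)$ is maximized at $w^0$, with value $\|w^0\|^2\to\alpha_1$. Thus every $w$ satisfies
$$
\frac2n\mathbf h\cdot w\le\|w\|^2+\|w^0\|^2+2\tau V(w)-\|w-w^0\|^2 . \tag{23}
$$

Fix $\zeta>0$. Consider the vectors with $\|w\|^2=\alpha_1$ and $V(w)\le|1-\omega'|$ whose empirical law, on $S$ or off $S$, is at quadratic Wasserstein distance at least $\zeta$ from the corresponding limiting law of $w^0$. By (23), for small $\delta$ this set has squared width at most $(\alpha_1-c(\zeta))n$, with $c(\zeta)>0$. The kernel therefore misses it.

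So the two empirical laws of our null vector are within $o(1)$ of those of $w^0$. In particular $\ell(w)=1+o(1)$, and we may rescale $w$ so that $\ell(w)=1$. It follows that
$$
X(w)=-\beta\tau+o(1),\qquad\frac1n\sum_{i>k}|w_i|^q\log|w_i|=\beta\tau J+o(1).
$$
Concavity gives $g(a,u)\le\omega(|a+u|-a)$, and we also have $s^q\le s-\delta s^q\log s$. Hence
$$
\begin{aligned}
G(a\mathbf 1_k,w)&\le\omega X(w)+Y(w)-\delta\beta\tau J+o(\delta)\\
&\le(\omega-\omega')X(w)-\delta\beta\tau J+o(\delta)=-\kappa\beta\tau\delta+o(\delta)<0 .
\end{aligned}
$$
Recovery thus fails at this $\alpha$. Since $\theta=\delta(1+\log a_\delta-J+\kappa)+o(\delta)$ and $\kappa$ is arbitrary,
$$
\alpha_q^-\ge\alpha_1-2\beta\tau^2\delta(1+\log a_\delta-J)+o(\delta). \tag{24}
$$

**Theorem 2** (Weak threshold: expansion at $q=1$). *Fix $\beta\in(0,1)$. Let $\tau$ be the minimizer in (1), let $W=(|h|-\tau)_+$, and let $J=E[W\log W]/EW$. As $q\uparrow1$, both $\alpha_q^-(\beta)$ and $\alpha_q^+(\beta)$ equal*
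$$
\alpha_1(\beta)-\beta\tau^2(1-q)\Big[\log\log\frac1{1-q}+\log2+2-2J+o(1)\Big].
$$

*Proof.* Combine (22) and (24), and use $2\log a_\delta=\log\log(1/\delta)+\log2$. ∎

## 5 Conclusion

The number of Gaussian equations that $\ell_q$-minimization needs for a fixed $k$-sparse vector can be as small as $k+o(n)$. We showed that, up to $o(n)$, it is never larger than the number needed for $\mathbf 1_k$. The worst case in the weak threshold is thus attained by one explicit vector, and any recovery region established for equal magnitudes is valid for all magnitudes. In particular, nothing is lost by working with a single amplitude as in [1].

Near $q=1$ we determined this worst case up to $o(1-q)$. The improvement over $\ell_1$ is strict at every sparsity level and exceeds every constant multiple of $1-q$. Since (22) used only the unlifted bound, Theorem 2 also shows that lifting can improve that bound by at most $o(1-q)$.

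We have not shown that equal magnitudes are the only hardest profile. To obtain that by the present method, one would need the margin in Lemma 2 to survive the limits $\gamma\to0$ and $K\to\infty$.
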